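\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\newenvironment{pf}{\noindent\emph{Proof.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Subspace-Sparse Recovery by Projection:\\ Proof, Geometry, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse subspace clustering expresses each data point as a combination of the
others with least $\ell_1$-norm. The main theorem of Elhamifar and Vidal states
that, under an inequality between singular values and principal angles, this
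combination uses only points of the correct subspace. Earlier proofs compare two
auxiliary optimization programs or construct a dual certificate. We give a proof
of a few lines that does neither. The inequality implies that the projection of
any outside point onto the subspace is a combination of inside points with
$\ell_1$-norm less than one. Projecting a representation that uses outside points
therefore makes it strictly cheaper. The proof gives the original constant, covers
every minimizer, and needs neither normalized data nor disjoint subspaces. The
same argument handles the inradius condition, approximate minimizers, and the
penalized program.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{igh-dimensional} data from several classes can often be modeled
by one low-dimensional subspace per class. Sparse Subspace Clustering (SSC),
developed by Elhamifar and Vidal \cite{EV13}, finds the classes by representing
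each point in terms of the others with least $\ell_1$-norm, and then clustering
the graph of nonzero coefficients. Its basic requirement is that a point selects
only points of its own subspace. This is called \emph{subspace-sparse recovery}.

The theory in \cite{EV13} consists of three theorems. The first treats independent
subspaces, and the second restates recovery as a comparison of two optimal values.
The third, which we regard as the main theorem, guarantees recovery under an
explicit condition on the spread of the data and the angles between the subspaces.
A version of it appeared in \cite{EV10}. Our aim is a simpler proof of this
theorem. We also prove the other two, and keep the numbering of \cite{EV13}.

\subsection{Prior Work on Subspace-Sparse Recovery}

The relevant arguments fall into three groups.

\myparagraph{Comparison of two programs}
The proof in \cite{EV13} takes a vector in the intersection of one subspace with
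the sum of the others and attaches two $\ell_1$ programs to it, one over the inside
points and one over the outside points. An exchange argument reduces recovery to an
inequality between their optimal values. One value is then bounded from above and
the other from below. You and Vidal \cite{YV15} give a short proof of a more
general covering-radius condition. It quotes the same reduction and obtains the
upper bound from strong duality and a lemma on polar bodies. The scheme is extended
to noisy data in \cite{ESS14}. A related characterization by a nullspace property
is given in \cite{Kaba21}.

\myparagraph{Dual certificates}
Soltanolkotabi and Cand\`es \cite{SC12} certify recovery with a solution of a dual
linear program, whose length they control by an inradius. Their condition is less
restrictive than the one in \cite{EV10}. Robinson, Vidal and You \cite{RVY19}
develop a hierarchy of dual conditions, and Wang and Xu \cite{WX13} use certificates
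for the penalized program with noisy data.

\myparagraph{Projection-based arguments}
These are the closest to ours. For linearly independent atoms, Tropp \cite{Tropp04}
proves that his exact recovery condition suffices for $\ell_1$-minimization by
applying the pseudoinverse of the correct atoms to a competing representation. Our
proof adapts his device to a redundant set of correct atoms. The picture of outside
points projecting into the symmetrized convex hull of the inside points is also
known. It is used in \cite{SC12} to interpret the angle condition, and by Dyer,
Sankaranarayanan and Baraniuk \cite{DSB13} to interpret a guarantee for orthogonal
matching pursuit. Its polar form is the universal dual condition of \cite{RVY19},
where connections with Tropp's condition are discussed.

\subsection{Paper Contributions}

We show that the projection picture gives a complete proof directly. Replace every
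outside point in a representation by its orthogonal projection onto the subspace,
and leave the inside points alone. The represented vector does not change, because
it lies in the subspace. Under the angle condition, each projected point can be
written with inside points at cost less than one, so the total cost drops.

This removes the reduction theorem, both auxiliary programs, and the intersection of
subspaces on which they are defined. No duality, optimality conditions, or polar
bodies take their place. What remains is one estimate for a single data point,
followed by the triangle inequality. The elementary norm bounds in that estimate
also occur in \cite{EV13}, and Example~\ref{ex:sharp} shows that they can all be
tight at once. Our contribution is the shorter route from these bounds to recovery.
We do not claim a new recovery condition.

\myparagraph{Paper Organization}
Section~\ref{sec:ssc} fixes notation. Section~\ref{sec:theory} states the three
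theorems and explains the geometry. Section~\ref{sec:ext} treats approximate and
penalized solutions, and Section~\ref{sec:end} concludes. All proofs are in the
Appendix. None relies on a cited result, and the proof of Theorem~\ref{thm:main}
uses no other result of this paper.

\section{Sparse Subspace Clustering}
\label{sec:ssc}

Let $\cS_1,\dots,\cS_n$, with $n\ge2$, be linear subspaces of $\R^D$ of dimensions
$d_j\ge1$. The data in $\cS_j$ are the columns of a matrix $Y_j$ of rank $d_j$.
They may have any lengths.

Fix an index $i$. We call the columns of $Y_i$ \emph{inside points}. The columns
of all the other $Y_j$ are the \emph{outside points} $z_1,\dots,z_m$, and they
form the matrix $Y_{-i}$. For $y\in\cS_i$, consider the program
\begin{equation}
\label{eq:l1}
\min_{c,\,t}\ \|c\|_1+\|t\|_1
\quad\text{s.t.}\quad y=Y_i c+Y_{-i}t .
\end{equation}
It is feasible because $Y_i$ spans $\cS_i$, and its minimum is attained. We refer
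to the objective as the \emph{cost}.

\smallskip
\begin{definition}
Subspace-sparse recovery holds in $\cS_i$ if, for every nonzero $y\in\cS_i$, every
minimizer of \eqref{eq:l1} has $c\ne0$ and $t=0$.
\end{definition}
\smallskip

Only $t=0$ needs proof, since $y\neq0$ then forces $c\ne0$. In SSC the vector $y$ is
a data point that has been removed from the dictionary, and $Y_i$ stands for the
remaining inside points.

\section{Subspace-Sparse Recovery Theory}
\label{sec:theory}

We use the following standard notions.

\smallskip
\begin{definition}
The subspaces are \emph{independent} if $\dim\sum_j\cS_j=\sum_j d_j$. They are
\emph{disjoint} if $\cS_j\cap\cS_l=\{0\}$ whenever $j\ne l$.
\end{definition}
\smallskip

\begin{definition}
The \emph{smallest principal angle} $\theta_{ij}$ is given by
$\cos\theta_{ij}=\max u^\top v$, where the maximum is over unit vectors
$u\in\cS_i$ and $v\in\cS_j$.
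\end{definition}

\subsection{Independent Subspace Model}

For independent subspaces, a suitable oblique projection onto $\cS_i$ sends every
outside point to zero. Thus outside points can be dropped from any representation.

\smallskip
\begin{theorem}[{\cite[Theorem 1]{EV13}}]
\label{thm:ind}
If the subspaces are independent, then subspace-sparse recovery holds in each of
them. This remains true when the cost in \eqref{eq:l1} is replaced by
$\|(c,t)\|_q$ for any $0\le q<\infty$.
\end{theorem}

\subsection{Disjoint Subspace Model}

The next two theorems are stated in \cite{EV13} for disjoint subspaces. The proofs
below do not use that assumption, so we omit it. Define
\begin{align*}
f(x)&=\min\{\|a\|_1: Y_i a=x\}, && x\in\cS_i,\\
g(x)&=\min\{\|a\|_1: Y_{-i}a=x\}, && x\in\textstyle\sum_{j\ne i}\cS_j .
\end{align*}

\begin{theorem}[{\cite[Theorem 2]{EV13}}]
\label{thm:iff}
Subspace-sparse recovery holds in $\cS_i$ if and only if $f(x)<g(x)$ for all
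nonzero $x\in\cS_i\cap\sum_{j\ne i}\cS_j$.
\end{theorem}
\smallskip

We now state the main theorem, whose proof bypasses Theorem~\ref{thm:iff}. Let
$\mathbb{W}_i$ be the set of $D\times d_i$ submatrices of $Y_i$ of rank $d_i$, and
write $\sigma_{d_i}$ for the smallest singular value of such a matrix. Put
$\|Y_{-i}\|_{1,2}=\max_k\|z_k\|_2$.

\smallskip
\begin{theorem}[{\cite[Theorem 3]{EV13}}]
\label{thm:main}
Subspace-sparse recovery holds in $\cS_i$ whenever
\begin{equation}
\label{eq:angle}
\max_{\tilde Y\in\mathbb{W}_i}\sigma_{d_i}(\tilde Y)
>\sqrt{d_i}\,\|Y_{-i}\|_{1,2}\,\max_{j\ne i}\cos\theta_{ij}.
\end{equation}
\end{theorem}
\smallskip

Let $\Pi$ denote the orthogonal projection onto $\cS_i$. The proof observes that
\eqref{eq:angle} provides vectors $b_1,\dots,b_m$ with
\begin{equation}
\label{eq:proj}
\Pi z_k=Y_i b_k \quad\text{and}\quad \|b_k\|_1<1 \qquad\text{for all } k .
\end{equation}
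The single linear map $(c,t)\mapsto(c+\sum_k t_kb_k,\,0)$, which does not depend on
$y$, then improves every feasible pair with $t\ne0$.

\smallskip
\begin{remark}
It matters that the inside points are left alone. Tropp's condition \cite{Tropp04}
for a basis $\tilde Y\in\mathbb{W}_i$ asks that $\|\tilde Y^{\dagger}w\|_1<1$ for
every column $w$ of the dictionary not in that basis. For unit-norm data this fails
as soon as there is one further inside point $w=\tilde Yb$, because
$1=\|w\|_2\le\|b\|_1$. Condition \eqref{eq:proj} asks for a cheap representation of
the projected outside points only.
\end{remark}

\subsection{Geometric Interpretation}

Let $\cP_i=\{Y_ib:\|b\|_1\le1\}$ be the symmetrized convex hull of the inside
points. Condition \eqref{eq:proj} says that every outside point projects into the
relative interior of $\cP_i$.

Let $r_i$ be the radius of the largest ball of $\cS_i$, centered at the origin,
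that lies in $\cP_i$. By scaling, every $x\in\cS_i$ equals $Y_ib$ for some $b$ with
$\|b\|_1\le\|x\|_2/r_i$. Hence \eqref{eq:proj} also follows from
\begin{equation}
\label{eq:inradius}
\max_k\|\Pi z_k\|_2<r_i .
\end{equation}
For unit-norm data, \eqref{eq:inradius} is the inradius form of the principal
recovery condition of \cite{YV15}. The next proposition therefore proves that
guarantee without duality. It also shows that projecting loses nothing for
mirror-symmetric data.

\smallskip
\begin{proposition}
\label{prop:mirror}
Condition \eqref{eq:proj} implies subspace-sparse recovery in $\cS_i$. The converse
holds if the set of outside points is closed under the reflection
$z\mapsto2\Pi z-z$.
\end{proposition}
\smallskip

\begin{example}
\label{ex:sharp}
Let $d\ge2$, let $Y_1=[e_1\ \cdots\ e_d]$ in $\R^{d+1}$, and let $\cS_2,\cS_3$ be
the lines through the two unit outside points
\[
z_\pm=\tfrac1d(e_1+\dots+e_d)\pm\sqrt{1-1/d}\;e_{d+1}.
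\]
The three subspaces are disjoint and $\cos\theta_{12}=\cos\theta_{13}=1/\sqrt d$,
so both sides of \eqref{eq:angle} equal $1$ for $i=1$. The points $z_\pm$ are mirror
images, and the only solution of $Y_1b=\Pi z_\pm$ has $\|b\|_1=1$. Recovery fails by
Proposition~\ref{prop:mirror}. Thus neither the factor $\sqrt{d_i}$ nor the strict
inequality in \eqref{eq:angle} can be relaxed.
\end{example}

\section{Practical Extensions}
\label{sec:ext}

Numerical solvers return approximate minimizers, and the equality constraint is
often replaced by a penalty with a parameter $\lambda>0$:
\begin{equation}
\label{eq:lasso}
\min_{c,\,t}\ \|c\|_1+\|t\|_1+\frac{\lambda}{2}\|y-Y_ic-Y_{-i}t\|_2^2 .
\end{equation}
An orthogonal projection cannot lengthen the residual, so the same map handles both
situations.

\smallskip
\begin{proposition}
\label{prop:ext}
Assume \eqref{eq:proj}, put $\rho=\max_k\|b_k\|_1<1$, and let $y\in\cS_i$. In either
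\eqref{eq:l1} or \eqref{eq:lasso}, a feasible pair whose objective is within
$\varepsilon\ge0$ of the minimum satisfies
\[
\|t\|_1\le\frac{\varepsilon}{1-\rho}.
\]
In particular, every minimizer of \eqref{eq:lasso} has $t=0$.
\end{proposition}
\smallskip

For small $\lambda$, the minimizer of \eqref{eq:lasso} may also have $c=0$. The
proposition concerns noise-free data. For corrupted data, see \cite{ESS14,WX13}.

\section{Conclusions and Future Work}
\label{sec:end}

The recovery theorem of Elhamifar and Vidal follows by projecting the constraint onto
the correct subspace. The angle condition serves only to make each projected outside
point cheaper than the point it replaces. The argument treats all vectors of a
subspace at once, so it does not give the finer point-by-point guarantees of
\cite{SC12}. It would be interesting to find an equally direct proof for noisy
dictionaries, where the projection no longer fixes the inside points.

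\appendix

\section*{Proof of Theorem \ref{thm:ind}}

This is the argument of \cite{EV13}, phrased with a projection.

\smallskip
\begin{pf}
Independence gives $\cS_i\cap\sum_{j\ne i}\cS_j=\{0\}$, so some linear map fixes
$\cS_i$ pointwise and vanishes on every other $\cS_j$. Applying it to
$y=Y_ic+Y_{-i}t$ gives $y=Y_ic$. Thus $(c,0)$ is feasible whenever $(c,t)$ is, and
$\|(c,0)\|_q<\|(c,t)\|_q$ unless $t=0$.
\end{pf}

\section*{Proof of Theorem \ref{thm:iff}}

We arrange the exchange argument of \cite{EV13} so that it gives both directions at
once.

\smallskip
\begin{pf}
A vector $t$ occurs in a feasible pair exactly when $x=Y_{-i}t$ lies in $\cS_i$. The
cheapest pair containing it then costs $f(y-x)+\|t\|_1$, which is $f(y)$ for $t=0$.
Recovery is therefore equivalent to
\[
\|t\|_1>f(y)-f(y-x)
\]
for all such $t\ne0$ and all $y\in\cS_i$, the case $y=0$ being automatic. By the
triangle inequality the right side is at most $f(x)$, with equality at $y=x$. So
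recovery is equivalent to $\|t\|_1>f(x)$ for all such $t\ne0$. This is automatic when
$x=0$. When $x\ne0$, minimizing over the $t$ with $Y_{-i}t=x$ turns it into
$g(x)>f(x)$.
\end{pf}

\section*{Proof of Theorem \ref{thm:main} (Main Theorem)}

\begin{pf}
Let $\Pi$ be the orthogonal projection onto $\cS_i$, and let $\tilde Y$ attain the
maximum $\sigma$ on the left of \eqref{eq:angle}. The $d_i$ columns of $\tilde Y$
form a basis of $\cS_i$, so $\Pi z_k=Y_ib_k$ for some $b_k$ supported on those
columns. If $z_k\in\cS_j$, where $j\ne i$, then
\begin{align*}
\|b_k\|_1\le\sqrt{d_i}\,\|b_k\|_2
&\le\frac{\sqrt{d_i}}{\sigma}\,\|\Pi z_k\|_2\\
&\le\frac{\sqrt{d_i}}{\sigma}\,\|z_k\|_2\cos\theta_{ij}<1 .
\end{align*}
The four steps use Cauchy--Schwarz, the definition of $\sigma$, the definition of
$\theta_{ij}$ (as $\|\Pi z_k\|_2$ is the maximum of $u^\top z_k$ over unit
$u\in\cS_i$), and \eqref{eq:angle}.

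Now apply $\Pi$ to any representation $y=Y_ic+\sum_kt_kz_k$ of $y\in\cS_i$. This gives
the representation $y=Y_i(c+\sum_kt_kb_k)$, whose cost is at most
\[
\|c\|_1+\sum_k|t_k|\,\|b_k\|_1 .
\]
That is strictly less than $\|c\|_1+\|t\|_1$ unless $t=0$. Hence every minimizer has
$t=0$, and $c\ne0$ if $y\ne0$.
\end{pf}

\section*{Proof of Proposition \ref{prop:mirror}}

\begin{pf}
The first claim is the second paragraph of the preceding proof, which uses only
\eqref{eq:proj}. For the converse, assume recovery and put $y=\Pi z_k$. If $y=0$,
take $b_k=0$. Otherwise, $y$ is the average of $z_k$ and its reflection, so it has a
representation of cost $1$ with $t\ne0$. By recovery, this representation is not a
minimizer, and a minimizer has the form $(b_k,0)$. Thus $Y_ib_k=\Pi z_k$ and
$\|b_k\|_1<1$.
\end{pf}

\section*{Proof of Proposition \ref{prop:ext}}

\begin{pf}
Put $c'=c+\sum_kt_kb_k$. Then
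\begin{align*}
y-Y_ic'&=\Pi\,(y-Y_ic-Y_{-i}t),\\
\|c'\|_1&\le\|c\|_1+\rho\,\|t\|_1 .
\end{align*}
The residual of $(c',0)$ is therefore no longer than that of $(c,t)$. In either
program, $(c',0)$ is feasible and its objective is smaller by at least
$(1-\rho)\|t\|_1$. This decrease cannot exceed $\varepsilon$.
\end{pf}

\end{document}
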